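# Sybil-Proof Diffusion Auctions for the Welfare That No Buyer Can Hide

Claude

*Autonomous unpublished manuscript*

## Abstract

In a diffusion auction, buyers recruit one another through a social network, and each may withhold invitations or create fake accounts. Chen, Deng, Wang, Wu and Zhao designed a Sybil-proof auction for one item. They also showed that no deterministic, individually rational, non-deficit, Sybil-proof auction guarantees a positive fraction of the optimal welfare. They asked how to sell several items, and how such auctions should be compared.

We answer both questions using the *robust optimum*: the best welfare that remains when the most damaging single buyer invites nobody. For identical items with diminishing marginal values, we give a deterministic Sybil-proof auction that obtains half of the robust optimum. A constant loss is unavoidable for every even supply. For $d$ kinds of items and XOS valuations, the best ratio of an individually rational, non-deficit, Sybil-proof randomized auction is $\Theta(1/\log 2d)$, however many copies there are. For arbitrary monotone valuations on $m$ items, we obtain the ratio $\Omega(1/\min\{d,\sqrt m\})$. The randomized guarantees, including Sybil-proofness, hold in expectation. Our auctions work on every network and need no prior or bound on values.

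## 1 Introduction

A seller who knows few buyers can ask them to bring in others. The newcomers compete with those who invite them, so the auction must make inviting harmless. Li et al. [2] achieved this with the information diffusion mechanism (IDM). Chen et al. [1] observed that its rewards can be exploited with fake accounts, and proposed the Sybil tax mechanism (STM) for a single item.

Their work leaves open what a Sybil-proof auction can promise. Against the full optimum, every individually rational, non-deficit, Sybil-proof deterministic auction has worst-case ratio zero [1, Theorem 7]. This measure cannot distinguish STM from an auction that ignores all invitations. Two of their closing questions ask for a better comparison and for auctions with multiple items.

In their negative example, one buyer stands between the seller and almost all the value. We therefore ask for the welfare that *no single buyer can hide*. This benchmark counts buyers at any distance, including buyers who might be fake. It is at least the optimum among all buyers whom the network proves to be real. It is close to the full optimum unless one person controls access to a substantial part of it.

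### 1.1 Our Contribution

The table shows the fraction of this benchmark that individually rational, non-deficit, Sybil-proof auctions can guarantee. The last column applies to randomized auctions too.

| Setting | Achieved | Upper bound |
|---|---|---|
| $m$ identical items, diminishing marginal values | $\lceil m/2\rceil/m$, deterministic | $1-\varepsilon_0$ for even $m$, with $\varepsilon_0>0$ absolute |
| $d$ kinds, additive or XOS valuations | $\Omega(1/\log 2d)$, randomized | $O(1/\log 2d)$ |
| $d$ kinds, $m$ items, monotone valuations | $\Omega(1/\min\{d,\sqrt m\})$, randomized | $O(1/\log 2d)$ |

Our main construction is the *tournament mechanism* for identical items. The network splits into clusters, and each cluster buys at the $K$-unit Vickrey prices generated by everyone outside it. The clusters do not coordinate, so they can overbuy. We prove that together they never take more than $2K-1$ units, and that their purchases match the $K$ best bids that survive some buyer's refusal to invite.

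For different items, the *random scale mechanism* converts posted prices designed for a known welfare level into a Sybil-proof auction that needs no such knowledge. The conversion loses only a constant factor.

We also show that excluding all suspected accounts from winning forces ratio zero. Finally, a four-buyer example shows that the second mechanism of [1] is not incentive compatible as defined there.

### 1.2 Related Literature

Multi-unit diffusion is difficult even without fake accounts. Kawasaki et al. [3] serve buyers in order of distance and price each against the bids outside her subtree. Their buyers share one stock counter, which can be manipulated through invitations [4]. We keep the distance order and the outside prices, but give each cluster its own counter. Guo et al. [6] develop monotonicity conditions for truthful network auctions.

Two earlier guarantees are closest to ours. Liu, Lian and Zhao [4] match the VCG auction among the seller's neighbors. Fang et al. [5] obtain $1/m$ of the optimum among buyers who do not depend on their auction's last winner. Our benchmark has the same form, with the most damaging buyer in place of the last winner. Both guarantees are for models without fake accounts.

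Zhang et al. [7] use breadth-first orders to obtain a randomized Sybil-proof auction for one item, with a welfare guarantee for values in $[0,1]$. Their Sybil-proof multi-unit auction gives up that guarantee.

Discarding one dominant participant from a benchmark is an idea from competitive auctions [8]. Our random scale is related to consensus estimates [9]. The posted prices in Section 5 adapt those of Dobzinski, Nisan and Schapira [10], and their analysis splits welfare into revenue and utility as in [11].

## 2 Preliminaries

A seller $s$ has a set $M$ of $m$ items, with $m_j\ge1$ copies of kind $j$ for $j=1,\dots,d$. For a bundle $S$, let $S_j$ be its items of kind $j$.

Buyer $x$ has a private valuation $v_x$ and a private set of out-neighbors $r(x)$. Valuations are monotone, vanish on the empty set, and treat copies of one kind alike. A valuation is *XOS* if it is a maximum of nonnegative additive functions. When $d=1$, it has *diminishing marginal values* if $v(q)-v(q-1)$ is nonincreasing in $q$.

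The seller's neighbors $r(s)\ne\emptyset$ are known. Each buyer reports a valuation and a subset of her neighbors. Let $V$ be the set of buyers reachable from $s$ in the reported directed graph. A mechanism sees only their reports and assigns them disjoint bundles and payments. Utility is value minus payment. For randomized mechanisms, utility, revenue and welfare are expectations.

Identities carry ordered labels, which we use to break ties in bids and distances. Ordering the labels uniformly at random makes our mechanisms anonymous and preserves their guarantees.

### 2.1 Incentives and the Sybil Attack

A mechanism is *individually rational* (IR) if truthful utility is always nonnegative. It is *non-deficit* if revenue is always nonnegative. It is *incentive compatible* (IC) if truthful reporting is a dominant strategy.

We use the attack model of [1]. Buyer $x$ may control a finite set $\phi\ni x$ of identities. The new identities take any unused labels and receive no edges from outside $\phi$. Each identity reports a valuation from the class under consideration, together with neighbors in $\phi\cup r(x)$. The attacker receives the union of their bundles and pays the sum of their payments.

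A mechanism is *Sybil-proof* (SP) if no attack beats truthful reporting, whatever the others report. Taking $\phi=\{x\}$ shows that SP implies IC.

### 2.2 The Robust Optimum

Write $\mathrm{OPT}(U)$ for the optimal welfare of a set $U$ of buyers. Let $V_x$ be the set of buyers who remain reachable when $x$ invites nobody. It includes $x$.

**Definition 1.** The *robust optimum* is
$$\mathrm{OPT}^-=\min_{x\in V}\mathrm{OPT}(V_x).$$
The *robust efficiency ratio* of a mechanism is the largest $\eta$ such that its welfare is at least $\eta\,\mathrm{OPT}^-$ on every truthful profile.

For one item, STM has ratio one, because its winner $x$ has the highest bid in $V_x$. An auction confined to $r(s)$ has ratio zero.

## 3 Analysis of the Network

### 3.1 Clusters

Buyer $x$ *dominates* $y$ if every path from $s$ to $y$ contains $x$. Let $\alpha(x)$ be the set she dominates, including herself, and put $A(x)=V\setminus\alpha(x)$. Thus $V_x=A(x)\cup\{x\}$.

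Let $\Gamma$ be the set of buyers dominated by no other buyer. These are the graphical non-Sybil buyers of [1] when no trusted identities are supplied. Domination is the ancestor relation of a tree [14], so the sets $\alpha(i)$ with $i\in\Gamma$ partition $V$. We call $\alpha(i)$ a *cluster* and $i$ its *root*.

If $x\in\alpha(i)$ for a root $i$, then $\Gamma\subseteq V_i\subseteq V_x$. Hence the minimum in Definition 1 is attained at a root, and
$$\mathrm{OPT}(r(s))\le\mathrm{OPT}(\Gamma)\le\mathrm{OPT}^-\le\mathrm{OPT}(V).$$

The *distance order* lists $V$ by distance from $s$, with ties broken by label. Every root comes first in her cluster.

**Lemma 1.** Let $x$ belong to the cluster with root $i$. An attack by $x$ does not change her root, the set $A(i)$, or the ordered list of buyers before her. All her reachable new identities belong to this cluster and come after her.

*Proof.* A simple path from $s$ to $x$ uses no edge leaving $\phi$, so her dominators and her distance are unchanged. A path from $s$ that avoids $i$ also avoids $\phi$, so $A(i)$ is unchanged. A path that continues past $x$ is longer than her distance. It therefore does not affect which vertices have at most her distance, or what their distances are. Finally, every path to a new identity continues past $x$. ∎

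### 3.2 Why Suspected Buyers Must Be Served

Chen et al. show that running IDM on the non-Sybil buyers is not IC. Every auction that serves only those buyers meets an obstacle.

**Proposition 1.** An IR, non-deficit, IC single-item mechanism that allocates only within $\Gamma$ cannot guarantee a positive fraction of $\mathrm{OPT}(\Gamma)$, even with randomization.

*Proof.* Suppose it guarantees a fraction $\eta>0$. Join buyers $1,\dots,n$ in a path with edges in both directions, and let $r(s)=\{1,n\}$. The endpoints have value $0$ and the others have value $1$.

If an interior buyer $x$ bids $1/2$ and invites nobody, then $\Gamma=\{1,x,n\}$. She must win with probability at least $\eta$, and by IR she pays at most half that probability. By IC, her truthful utility is at least $\eta/2$. Utilities are nonnegative and sum to at most $1$, which is impossible for large $n$. ∎

### 3.3 A Counterexample for the Sybil Cluster Mechanism

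The Sybil cluster mechanism (SCM) of [1] contracts the clusters, samples a shortest-path tree, and runs STM on the corresponding subgraph. A buyer can change her own ancestors in that tree.

**Observation 1.** SCM, as defined in the November 2022 arXiv text of [1], is not IC.

*Proof.* Take edges $s\to a\to x$, $s\to b\to u$, $u\to x$ and $x\to u$. Let $v_a=1$, $v_x=10$ and $v_b=v_u=0$. Under truthful reports, all clusters are singletons, and the unique shortest-path tree puts $x$ below $a$. Then $a$ wins and $x$ has utility zero.

If $x$ withholds her edge, $u$ joins the cluster of $b$. With probability $1/2$ the tree attaches $x$ to that cluster, and she wins at price $1$. Her expected utility is $9/2$. ∎

## 4 Tournament Mechanism

In this section the items are identical and marginal values are diminishing. Put $K=\lceil m/2\rceil$.

The *bids* of buyer $x$ are her first $K$ marginal values. Rank all bids in a strict order $\succ$ by value, breaking ties by label and then in favor of earlier marginals. Add $K$ dummy bids of value zero, ranked below all others.

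> **Tournament Mechanism (TM)**
>
> Do the following separately for each root $i$.
>
> 1. Let $p^i_1\prec\dots\prec p^i_K$ be the $K$ highest among the bids of $A(i)$ and the dummy bids. Set $q=0$.
> 2. Visit the buyers of $\alpha(i)$ in distance order. Examine each buyer's bids from highest to lowest.
> 3. A bid $\beta$ *wins* if $q<K$ and $\beta\succ p^i_{q+1}$. In that case its owner receives a unit and pays the value of $p^i_{q+1}$, and $q$ increases by one.

For example, let $m=3$, $r(s)=\{a,b\}$ and $r(a)=\{c\}$. Buyers $a,b,c$ each want one unit, with values $1,2,3$. The cluster $\{a,c\}$ faces prices $(0,2)$ and buys two units. Buyer $b$ faces prices $(1,3)$ and buys one. The prices were computed for $K=2$ units, but $2K-1=3$ are sold.

**Theorem 1 (Main).** For $m$ identical items and diminishing marginal values, TM sells at most $m$ units and is IR, non-deficit and Sybil-proof. On every profile:

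1. There is a root $i$ such that, for every $r\le K$, the $r$-th highest winning bid is at least the $r$-th highest bid of $V_i$.
2. The welfare is at least $\frac Km\mathrm{OPT}^-\ge\frac12\mathrm{OPT}^-$.
3. The revenue is at least that of the $K$-unit Vickrey auction among the buyers in $\Gamma$.

The proof is in Appendix A. For feasibility, we draw an arrow between every two winning bids. Within a cluster it points to the later bid, and across clusters it points to the lower bid. The prices allow at most $K-1$ arrows into any bid. A tournament with this property has at most $2K-1$ vertices.

For welfare, the danger is that low bidders come first and use up their cluster's cheap units. The rising prices stop them early enough that the remaining units can replace every valuable outside bid that the cluster displaces.

## 5 Random Scale Mechanism

We now allow several kinds of items. For a set $U$ of buyers, let $f(U)$ be the value of the configuration linear program
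$$\max\sum_{x\in U,\,S\subseteq M}y_{x,S}\,v_x(S)\quad\text{subject to}\quad \sum_Sy_{x,S}\le1\ \ \forall x,\qquad\sum_{x,\,S\ni e}y_{x,S}\le1\ \ \forall e\in M,\qquad y\ge0.$$
The function $f$ is monotone and at least $\mathrm{OPT}$. Restricting a feasible solution shows that $f(U\cup U')\le f(U)+f(U')$.

A *posted sale* fixes either nonnegative item prices or a single price for the whole of $M$. Buyers then take, in turn, a favorite available option, possibly nothing. They break ties by a fixed rule.

**Definition 2.** A *pricing rule with loss* $\rho\ge1$ assigns to each $t>0$ a distribution $P_t$ over posted sales, independent of the reports. Its expected welfare must be at least $t/\rho$ for every order of the buyers, whenever $t\le f(V)<2t$.

A buyer can manipulate $f(V)$, so we cannot use it to choose $t$. Instead, each cluster takes part at each scale with a probability that its members cannot influence.

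> **Random Scale Mechanism (RSM)**
>
> 1. For each root $i$, put $W_i=f(A(i))$. For $t\in\{2^k:k\in\mathbb Z\}$, put
> $$\lambda_i(t)=\frac{W_i}{10t}\cdot\mathbf 1[t>W_i/2],\qquad\Lambda(t)=\max_{i\in\Gamma}\lambda_i(t).$$
> 2. With probability $1/2$, sell $M$ at price $W_i$ to a root with $v_i(M)>W_i$, if there is one, and stop.
> 3. Otherwise choose $t$ with probability $\Lambda(t)$, selling nothing with the remaining probability. Draw $\xi$ uniformly from $[0,\Lambda(t)]$.
> 4. Independently draw a sale from $P_t$ and simulate it on all of $V$ in distance order. Carry out the purchases and payments only in clusters with $\lambda_i(t)>\xi$.

**Theorem 2.** Given a pricing rule with loss $\rho$ for a class of valuations, RSM is well defined, IR, non-deficit and Sybil-proof in expectation on that class. Its robust efficiency ratio is at least $1/(40\rho)$.

The main point is that all but one of the estimates $W_i$ lie within a factor of two of $f(V)$. The lotteries of arbitrarily many clusters therefore fit into one.

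**Lemma 2.** There are pricing rules with loss $8\lceil\log_2 4d\rceil$ for XOS valuations, and with loss $8\min\{2d,\sqrt m\}$ for monotone valuations.

Both statements are proved in Appendix B. Together they give the following.

**Corollary 1.** IR, non-deficit mechanisms that are Sybil-proof in expectation attain robust efficiency ratio at least
$$\frac1{320\lceil\log_2 4d\rceil}\ \text{ for XOS valuations},\qquad\frac1{320\min\{2d,\sqrt m\}}\ \text{ for monotone valuations}.$$

In particular, a fixed number of kinds permits a constant ratio, even with arbitrary complementarities.

## 6 Discussion

Two questions remain. Must the loss grow with the number of kinds? Can identical items be sold with no loss, as one item can?

### 6.1 The Cost of Different Items

**Theorem 3.** Fix $d\ge2$ kinds with any numbers of copies. Every IR, non-deficit, Sybil-proof randomized mechanism for additive valuations has robust efficiency ratio $O(1/\log d)$.

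The proof, in Appendix C, combines two deviations. The last buyer on a path can fake any continuation, so she must be offered a good deal. Earlier buyers can then claim such deals by withholding invitations. With Corollary 1, this shows that the optimal ratio is $\Theta(1/\log 2d)$ for both additive and XOS valuations.

For monotone valuations our bounds do not match. However, the exponent of $\sqrt m$ cannot be improved with polynomial communication. On a star network $\mathrm{OPT}^-=\mathrm{OPT}(V)$, and approximating this for $m$ distinct items within $m^{1/2-\varepsilon}$, for fixed $\varepsilon>0$, needs superpolynomial communication [13]. RSM uses polynomially many demand and value queries, since these suffice to compute $f$ [12].

### 6.2 The Cost of a Second Unit

**Theorem 4.** There is an absolute constant $\varepsilon_0>0$ with the following property. For every even $m\ge2$, no IR, non-deficit, IC randomized mechanism for $m$ identical items with diminishing marginal values always obtains welfare at least $(1-\varepsilon_0)\mathrm{OPT}(\Gamma)$.

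This theorem uses the smaller benchmark $\mathrm{OPT}(\Gamma)$ and does not assume Sybil-proofness. Its proof is in Appendix D. It does not determine the best constant.

## 7 Conclusions

The robust optimum separates Sybil-proof auctions that the usual worst-case ratio treats as equally bad. Half of it can be obtained deterministically for identical items with diminishing marginal values. For XOS valuations, the optimal loss is logarithmic in the number of kinds.

Our mechanisms may leave items unsold. They pay no referral rewards, so inviting is only weakly optimal, as it is under STM without trusted identities. The best constant for identical items remains open, as does the best ratio for monotone valuations with unrestricted communication.

# Appendix

## A Proof of Theorem 1

The *index* of a winning bid is its position among the winning bids of its cluster. A winning bid of index $j$ in cluster $\alpha(i)$ exceeds $p^i_j$. Hence
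$$\text{at most }K-j\text{ bids of }A(i)\text{ exceed it.}\tag{1}$$

**Feasibility.** Suppose $n\ge1$ bids win, and orient their pairs as in Section 4. A bid of index $j$ receives $j-1$ arrows from its own cluster. By (1), it receives at most $K-j$ others. Thus $n(n-1)/2\le n(K-1)$, which gives $n\le2K-1\le m$.

**Incentives.** Suppose the counter equals $q$ when $x$ is visited. By Lemma 1, no attack by $x$ changes $q$ or her cluster's prices. Her marginal values are nonincreasing and the prices are nondecreasing. Her truthful utility is therefore
$$\max_{0\le k\le K-q}\Big(v_x(k)-\sum_{j=1}^kp^i_{q+j}\Big)\ge0.\tag{2}$$
If her identities obtain $k$ units in an attack, these have distinct indices in $\{q+1,\dots,K\}$. They cost at least the sum in (2). This proves IR and SP. All payments are nonnegative, so there is no deficit.

**Part 1.** The claim is immediate if every bid wins. Otherwise let $\beta$ be the highest losing bid, ignoring dummies. Let $\alpha(i)$ be its cluster, and let $q$ be that cluster's final counter.

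Fix $r\le K$, and let $\tau$ be the $r$-th highest bid of $V_i$. We must find $r$ winning bids that are $\succeq\tau$. If $\tau\succ\beta$, the top $r$ bids of $V_i$ all win. So assume $\beta\succeq\tau$.

If $q<K$, the rejection of $\beta$ implies $\beta\prec p^i_{q+1}$. Then $p^i_{q+1},\dots,p^i_K$ are bids of $A(i)$ above the highest losing bid. In all cases, therefore, $A(i)$ has at least $K-q$ winning bids above $\tau$.

We next show that $\alpha(i)$ has at most $K-r$ winning bids below $\tau$. If it has any, let $\gamma$ be the last, and let $j$ be its index. Suppose that $a$ of the top $r$ bids of $V_i$ belong to $i$. The other $r-a$ lie in $A(i)$, so (1) gives $r-a\le K-j$.

The $a$ bids of the root exceed $\gamma$ and were examined before it. Prices only rise, so all of them won. The cluster thus has at most $j-a\le K-r$ winning bids below $\tau$.

In total, at least $(K-q)+q-(K-r)=r$ winning bids are $\succeq\tau$.

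**Part 2.** Each buyer's winning bids are an initial segment of her marginals, so welfare is the sum of the winning bids. By Part 1, this is at least the sum of the $K$ highest marginals in $V_i$. That sum is at least $\frac Km\mathrm{OPT}(V_i)$.

**Part 3.** Let $B$ consist of the $K$ highest bids of $\Gamma$, and let $b$ be the lowest value in $B$. Suppose root $i$ owns $n_i$ bids of $B$. Let $\pi^i_j$ be the $(K-j+1)$-th highest value among the bids of $\Gamma\setminus\{i\}$ and the dummies.

The Vickrey auction charges $\pi^i_j$ for the $j$-th unit of $i$. We have $\pi^i_j\le b$ for $j\le n_i$, and $\pi^i_j\ge b$ for $j>n_i$. Also $p^i_j\ge\pi^i_j$, because $\Gamma\setminus\{i\}\subseteq A(i)$.

By (1), every winning bid of a root lies in $B$. It pays at least its Vickrey price.

Now consider a winning bid of a non-root, with index $j$ in cluster $\alpha(i)$. If $j>n_i$, it pays at least $\pi^i_j\ge b$. If $j\le n_i$, a bid of the root in $B$ was rejected earlier, so again it pays at least $b$.

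At least $K$ bids win by Part 1. Each losing bid of $B$, whose Vickrey price is at most $b$, can therefore be matched to a distinct non-root winning bid that pays at least $b$. ∎

## B Proofs on RSM

### B.1 Proof of Theorem 2

**Feasibility.** For distinct roots $i,j$, we have $W_i\ge v_j(M)$. Hence at most one root qualifies in Step 2.

Put $W=f(V)$. If $W=0$, nothing is sold and $\mathrm{OPT}^-=0$. Otherwise let $t^*$ be the power of two with $t^*\le W<2t^*$. Distinct roots satisfy $A(i)\cup A(j)=V$, so $W_i+W_j\ge W$. At most one root therefore has $W_i<W/2$.

For that root, $\sum_t\lambda_i(t)\le4/10$. For every other root:

- $\lambda_i(t)=0$ when $t\le t^*/4$;
- $\lambda_i(t^*/2)\le2/10$;
- $\lambda_i(t)\le2t^*/(10t)$ when $t\ge t^*$.

Thus $\sum_t\Lambda(t)\le4/10+2/10+4/10=1$, as Step 3 requires.

**Incentives.** Fix a buyer $x$ with root $i$. By Lemma 1, she cannot change $W_i$ or whether she is a root, and her new identities are never roots. Step 2 therefore makes her a fixed offer or no offer.

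Conditional on entering Step 3, the probability that scale $t$ is chosen and her cluster's purchases are carried out is $\lambda_i(t)$. She cannot change this probability.

Fix $t$ and the posted sale. By Lemma 1, the items available at her turn do not depend on her report. Everything her identities buy was available then, at the same total price. Truthful reporting is thus optimal in each sale, and averaging proves SP. Every purchase has a nonnegative price and gives a truthful buyer nonnegative utility.

**Welfare.** Let $i$ minimize $W_i$. Every root $j$ has $t^*>W_j/2$, so $\lambda_j(t^*)\ge W_i/(10t^*)$. Conditional on entering Step 3, expected welfare is at least
$$\frac{W_i}{10t^*}\cdot\frac{t^*}{\rho}=\frac{W_i}{10\rho}.$$
Also $\mathrm{OPT}^-\le W_i+v_i(M)$. If $v_i(M)>W_i$, the sale in Step 2 yields at least $\mathrm{OPT}^-/2$. Otherwise $W_i\ge\mathrm{OPT}^-/2$. Each branch has probability $1/2$, which proves the bound. ∎

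### B.2 Proof of Lemma 2

Assume $t\le f(V)<2t$, and fix an optimal solution $y$ of the linear program.

**XOS valuations.** For each pair $(x,S)$, choose a nonnegative additive function $a_{x,S}\le v_x$ that agrees with $v_x$ on $S$. Put $w_j=\sum_{x,S}y_{x,S}\,a_{x,S}(S_j)$, so that $\sum_jw_j=f(V)$.

For a parameter $p$, price each copy of kind $j$ at $p/m_j$. Let $z_j$ be the fraction of kind $j$ left unsold, and let $J=\{j:w_j\ge2p\}$.

Fix $(x,S)$ and put $g_j=a_{x,S}(S_j)-p|S_j|/m_j$. For each $j\in J$ with $g_j>0$, take the $\min\{|S_j|,z_jm_j\}$ items of $S_j$ with the largest $a_{x,S}$-values. They form at least a $z_j$ fraction of $S_j$. A bundle with the same counts was available to $x$, so her utility is at least $\sum_{j\in J}z_jg_j$.

Weight these inequalities by $y$. Utilities are nonnegative and $\sum_{x,S}y_{x,S}|S_j|\le m_j$, so total utility is at least
$$\sum_{j\in J}z_j(w_j-p)\ge p\sum_{j\in J}z_j.$$
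Revenue is at least $p\sum_{j\in J}(1-z_j)$. Welfare is therefore at least $p|J|$.

Choose $p$ uniformly from $t/2,\dots,t/2^L$, where $L=\lceil\log_2 4d\rceil$. Each $w_j\ge t/(2d)$ lies in $[2p,4p)$ for one of these prices, and these $w_j$ sum to at least $t/2$. Expected welfare is at least $t/(8L)$.

**Monotone valuations.** Let $D$ be either $2d$ or $\sqrt m$, and put $\tau=t/(4D)$. With probability $1/2$, offer $M$ at price $\tau$. Otherwise post item prices that sum to $t/2$. Use $t/(2dm_j)$ per copy of kind $j$ for the first choice of $D$, and $t/(2m)$ per item for the second.

If some buyer has $v_x(M)>\tau$, the bundle sale yields welfare at least $\tau$. Assume instead that all values are at most $\tau$.

If the item sale earns at least $t/(2D)$, its welfare is at least $\tau$. Suppose it earns less. Call $S$ *blocked* if no bundle with the same counts remains unsold at the end.

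- For $D=2d$, less than half of each kind was sold. A blocked bundle contains more than half of some kind, so blocked bundles have total $y$-weight at most $2d$.
- For $D=\sqrt m$, fewer than $\sqrt m$ items were sold. A blocked bundle contains one of them, so the total weight is at most $\sqrt m$.

Blocked bundles contribute at most $D\tau=t/4$ to $f(V)$. Comparing each buyer's choice with the unblocked bundles shows that total utility is at least $t-t/4-t/2\ge\tau$.

One of the two sales thus always yields at least $\tau$, and the loss is $8D$. ∎

## C Proof of Theorem 3

Put $n=\lfloor d/2\rfloor$ and $h=\lfloor\log_4n\rfloor-2$. We may assume $h\ge1$. Write $[k]=\{1,\dots,k\}$.

**The instance.** The seller has two neighbors with zero valuations. Each starts $n$ directed paths, and the $2n$ paths are assigned distinct kinds. A buyer of *value* $v$ on the path of kind $j$ has valuation $v|S_j|/m_j$. Her *share* is the expected fraction of that kind which she receives.

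Each path consists of $h+1$ consecutive blocks of $N$ buyers, where $N$ is large. To *plant* a set $\{k_1<k_2<\cdots\}\subseteq[h+1]$, choose independently a uniform buyer in each block $e$ for which $k_e$ exists, and give her value $4^{k_e}$. All other buyers on the path have value zero.

Independently for each path, draw a uniformly random set $R\subseteq[h+1]$ and an independent level $\ell$. Here $\Pr[\ell=k]=4^{-k}$ for $k\in[h]$, and $\ell=0$ otherwise. Plant $R\cap[\ell]$.

Fix one path and condition on all the others. We show that it contributes expected welfare at most $6$.

For $k\in[h+1]$ and $Q\subseteq[k-1]$, plant $Q\cup\{k\}$ and delete the part of the path after the buyer of value $4^k$. Write her expected utility as $4^kg(Q,k)$. By IR, $g\ge0$. Put
$$G_k=\mathbb E\,g(R\cap[k-1],k).$$

**Withholding invitations.** Consider the profile in which all of $R$ is planted, and fix $k\in R$. The buyer of value $4^k$ can invite nobody. Her expected utility is therefore at least $4^kg(R\cap[k-1],k)$.

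Let $u^0$ be her utility when her value is replaced by zero. IC for the zero type shows that her payment at value $4^k$ is at least $-u^0$. After the replacement, the profile does not depend on her position in her block. Utilities are nonnegative and sum to at most $d4^{h+1}$, so $\mathbb Eu^0\le d4^{h+1}/N$.

Her expected share is consequently at least $g(R\cap[k-1],k)-d4^{h+1}/N$. Shares on the path sum to at most one. The event $k\in R$ has probability $1/2$ and is independent of $R\cap[k-1]$. For large $N$ we obtain
$$\sum_{k=1}^{h+1}G_k\le\frac94.\tag{3}$$

**Faking a continuation.** Now plant $R\cap[\ell]$. Let $k\in R\cap[\ell]$, and let $\pi$ be the share of the buyer of value $4^k$.

Consider the true profile in which the path ends at this buyer and her value is $4^{\ell+1}$. She can report $4^k$ and recreate the rest of the path with Sybil identities. By IR, each identity pays in expectation at most its reported value for what it receives. Since her valuation is additive, the attack earns at least $(4^{\ell+1}-4^k)\pi\ge\frac34\,4^{\ell+1}\pi$. Applying SP and averaging over positions gives
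$$\mathbb E[\pi\mid R,\ell]\le\tfrac43\,g(R\cap[k-1],\ell+1).$$

For fixed $k\le\ell$, the set $R$ misses $\{k,\dots,\ell\}$ with probability $2^{-(\ell+1-k)}$, independently of $R\cap[k-1]$. Hence
$$\mathbb E\,g(R\cap[k-1],\ell+1)\le2^{\ell+1-k}G_{\ell+1}.$$
By (3), the path's expected welfare is at most
$$\sum_{\ell=1}^h4^{-\ell}\sum_{k=1}^{\ell}\frac12\cdot4^k\cdot\frac43\cdot2^{\ell+1-k}G_{\ell+1}\le\frac83\sum_{\ell=1}^hG_{\ell+1}\le6.$$
Total expected welfare is at most $12n$.

**The benchmark.** Let $X_1$ and $X_2$ be the optimal welfare of the two clusters. They are independent, and $\mathrm{OPT}^-=\min\{X_1,X_2\}$.

The highest value on a path has mean at least $h/2$ and is at most $4^h$. Each $X_i$ therefore has mean $\mu\ge nh/2$ and variance at most $4^h\mu$. Since $n\ge16\cdot4^h$, Chebyshev's inequality gives $\Pr[X_i<\mu/2]\le1/2$.

Thus $\mathbb E\,\mathrm{OPT}^-\ge\mu/8\ge nh/16$, and the ratio is at most $192/h$. ∎

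## D Proof of Theorem 4

Call a mechanism *$\varepsilon$-good*, for $0<\varepsilon\le1$, if it is IR, non-deficit and IC and always obtains at least $(1-\varepsilon)\mathrm{OPT}(\Gamma)$. Write $u_y$ for truthful utility, and put $\Delta_y(U)=\mathrm{OPT}(U)-\mathrm{OPT}(U\setminus\{y\})$.

**Lemma 3.** Suppose $z\in r(s)$ has no out-neighbors and at most four buyers have nonzero valuations. Put $U=V\setminus\{z\}$ and $W=\mathrm{OPT}(V)$. Every $\varepsilon$-good mechanism satisfies
$$u_z\le\Delta_z(V)+\mathrm{OPT}(U)-\sum_{y\in U}\Delta_y(U)+12\sqrt\varepsilon\,W.$$

*Proof.* Give $z$ an edge to every other buyer. By IC her utility does not decrease, and now $\Gamma=V$. We work in this network.

Fix a buyer $y$ and scale her valuation by $\theta\in[0,1]$. Let $u(\theta)$ be her utility, $F(\theta)$ the optimal welfare, and $a(\theta)$ her expected unscaled value for her allocation. IC and the welfare guarantee give
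$$u(\theta')\ge u(\theta)+(\theta'-\theta)a(\theta),\qquad F(\theta')\ge F(\theta)-\varepsilon W+(\theta'-\theta)a(\theta).$$
Apply these in both directions on a uniform grid with $k=\lceil\varepsilon^{-1/2}\rceil$ steps. Then $u(1)-u(0)$ lies between the left and right Riemann sums of $a$, which differ by at most $W/k$. The difference $F(1)-F(0)$ lies within $k\varepsilon W$ of that interval. Therefore
$$|u(1)-u(0)-\Delta_y(V)|\le3\sqrt\varepsilon\,W.\tag{4}$$

First apply (4) to $z$. It remains to bound her utility when her valuation is zero. In that profile, (4) and IR give $u_y\ge\Delta_y(U)-3\sqrt\varepsilon W$ for each nonzero buyer $y$. Zero buyers have $u_y\ge0=\Delta_y(U)$. By non-deficiency, all utilities sum to at most $\mathrm{OPT}(U)$. Each of the at most four nonzero buyers contributes one error term, which proves the claim. ∎

Suppose the theorem fails. Then there are $\varepsilon_n$-good mechanisms for even supplies $m_n$, with $\varepsilon_n\to0$. Measure quantities in units of $m_n/2$, so that the supply is $2$. For $a\ge a'\ge0$, define the valuation
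$$\langle a,a'\rangle(q)=a\min\{q,1\}+a'(q-1)^+.$$

**The instance.** The seller's neighbors are $z$, $w$ and $g_1$. The only other edges form a path $g_1\to\dots\to g_N\to x$. Put $\delta=\varepsilon_n^{1/8}$ and $b=\varepsilon_n^{1/16}$, and give $w$ the valuation $\langle\delta,0\rangle$.

Enumerate the pairs of valuations of the above form for $(z,x)$ with rational parameters. When all the $g_j$ have zero valuations, their utilities are nonnegative and sum to at most the optimal welfare. For large $N$, one buyer $y=g_j$ therefore has utility at most $\delta$ for each of the first $n$ pairs.

Give $y$ the valuation $\langle b,0\rangle$, leaving the other $g_j$ at zero. By IC for the zero type, her payment is at least $-\delta$ for those pairs.

**Buyer $y$ takes half the supply when $v_z=\langle a,0\rangle$ with $a>0$.** Fix such a pair and let $n\to\infty$. Suppose $y$ reports $\langle\delta+\delta^2,0\rangle$ and invites nobody.

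If $w$ also had valuation $\langle\delta+\delta^2,0\rangle$, Lemma 3 applied to $w$ would bound her utility by $O(\sqrt{\varepsilon_n})$. That type can report $\langle\delta,0\rangle$. So at her actual valuation, IC and IR give
$$\mathbb E\min\{q_w,1\}=O(\sqrt{\varepsilon_n}/\delta^2)=o(1).$$
Welfare is at least $(1-\varepsilon_n)(a+\delta)$, which forces $\mathbb E\min\{q_y,1\}=1-o(1)$. The deviation therefore earns $y$ at least $b(1-o(1))$.

Her truthful utility is at least as large, and her truthful payment is at least $-\delta=-o(b)$. Hence $\mathbb E\min\{q_y,1\}\to1$ under truthful reports too.

**A limiting mechanism.** For each fixed pair, the expected payments of $z$ and $x$ are bounded. Pass to a diagonal subsequence along which these payments converge, and the law of $(q_z,q_x)$ converges weakly, for every rational pair.

The limit is an IC, IR mechanism for $z$ and $x$ on rational types. It is non-deficit, because the other buyers pay at most $b+\delta$ in total. It also has four properties.

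- **(P1)** Its welfare is at least $v_z(2)$, because $z\in\Gamma$.
- **(P2)** $u_z\le\mathrm{OPT}(\{z,x\})-v_x(2)$, by Lemma 3.
- **(P3)** If $v_z=\langle a,0\rangle$ with $a>0$, then $q_z+q_x\le1$ almost surely, by the preceding step.
- **(P4)** Both expected payments are always nonnegative.

For (P4), it suffices by IC to show that zero types have zero utility. For $z$, this follows from (P2). If $v_x=0$, then by (P1) buyer $z$ obtains her full value by reporting $\theta v_z$ for any rational $\theta>0$. She pays at most $\theta v_z(2)$. Thus $u_z\ge v_z(2)$, and non-deficiency gives $u_x=0$.

**The choices of $z$ against $\langle c,c\rangle$, for $c>0$.** If $a>c$, then (P1) and (P3) give the report $\langle a,0\rangle$ quantity one, at price at most $a$. Letting this report approach $c$ and using (P2), we get
$$u_z(\langle a,a'\rangle)=(a-c)^+\qquad\text{whenever }a'\le c.$$
This has two consequences.

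- Type $\langle a,0\rangle$ with $a<c$ receives nothing. Otherwise $\langle c,c\rangle$ would gain by imitating her.
- Type $\langle a,a'\rangle$ with $a'<c<a$ receives at most one, almost surely. Otherwise $\langle a,c\rangle$ would gain by imitating her.

**The choices of $x$.** Consider two cases: $v_z=\langle5,0\rangle$ with $e=5$, and $v_z=\langle4,3\rangle$ with $e=3$. Let $x$ report $\langle c,c\rangle$, with $c$ decreasing to $e$.

In the first case $q_z=0$, $q_x\le1$ and $c\,\mathbb Eq_x\ge5$. In the second case $q_z\le1$, $q_x\le2-q_z$ and $4\,\mathbb Eq_z+c\,\mathbb Eq_x\ge7$. In both cases it follows that $\mathbb E|q_x-1|\to0$. She pays at most $c\,\mathbb Eq_x$, so
$$u_x(\langle6,0\rangle)\ge6-e.$$

A type $\langle c',0\rangle$ with $c'<e$ receives nothing, by (P1) and, in the first case, (P3). By (P4) her utility is zero. She could imitate $\langle6,0\rangle$, so the allocation of that type satisfies
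$$0\ge(6-e)-(6-c')\,\mathbb E\min\{q_x,1\}.$$
Let $c'$ increase to $e$. In both cases, type $\langle6,0\rangle$ receives $q_x\ge1$ almost surely.

**The contradiction.** Fix $v_x=\langle6,0\rangle$ and $v_z=\langle5,0\rangle$. By (P3), truthful reporting gives $z$ nothing, and by (P4) her utility is zero.

If she reports $\langle4,3\rangle$, then $q_z\le1$, and (P1) gives $4\,\mathbb Eq_z+6\ge7$. She pays at most $4\,\mathbb Eq_z$. Her true utility is therefore at least $\mathbb Eq_z\ge1/4$, contradicting IC. ∎
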